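\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\numberwithin{equation}{section}
\newcommand{\E}{\mathsf E}
\newcommand{\tE}{\widetilde{\mathsf E}}
\newcommand{\PP}{\mathsf P}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathbb F}
\newcommand{\G}{\mathbf G}
\newcommand{\Om}{\mathbf\Omega}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\av}{av}
\DeclareMathOperator{\re}{Re}

\title{Gordon's Comparison Theorems for Quaternion\\ and Complex Gaussian Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The comparison theorems of Chevet and Gordon replace a real Gaussian matrix by two Gaussian vectors, with sharp constants. Their proofs break down for complex and quaternion Gaussian matrices, whose real counterparts have dependent blocks, and the basic comparison inequality is in fact false there. This paper proves that it fails by at most an absolute additive constant, for every index set, every deterministic shift and every dimension. Chevet's inequality and Gordon's escape theorem are shown to hold with their real coefficients and a dimension-free additive term. The general min--max theorem and its two-sided convex form are proved with an error of order $(m+n)^{1/3}$, on a natural scale of $(m+n)^{1/2}$. The key tool is a dimension-free bound on the imaginary parts of inner products between competing maximizers. As applications, we locate the phase transition for the intersection of a random quaternion or complex subspace with any real convex cone, and bound the error of the randomized quaternion SVD on any set of inputs.

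\medskip\noindent\textbf{Keywords} quaternion Gaussian matrix; complex Gaussian matrix; Chevet's inequality; Gaussian min--max theorem; randomized quaternion SVD.
\end{abstract}

\section{Introduction}

Many questions about a random matrix $\G$ concern the maximum, or the min--max, of $\re(u^*\G v)$ over two sets of vectors. For real Gaussian matrices, the theorems of Chevet \cite{ch} and Gordon \cite{go1,go2} compare this bilinear form with the much simpler process $|v|\ip gu+|u|\ip hv$, where $g,h$ are Gaussian vectors. No constant factor is lost. For this reason the comparison gives good spectral error bounds for the randomized SVD \cite{hmt}, sharp sample counts in convex recovery \cite{crpw}, and exact asymptotic errors of regularized estimators \cite{st,toh}.

Signals in communications and imaging are often complex, and color images are often represented by quaternions. In their analysis of the randomized quaternion singular value decomposition (QSVD), Liu, Ling and Jia \cite{llj} met the following obstacle. The real counterpart of a quaternion Gaussian matrix has dependent blocks, so the real theory does not apply to it. They called for new techniques, and by splitting the matrix into four block columns they proved
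\begin{equation}\label{eq:llj}
\E\|\mathbf{SGT}\|_2\le3\big(\|\mathbf S\|_2\|\mathbf T\|_F+\|\mathbf S\|_F\|\mathbf T\|_2\big).
\end{equation}
A matrix with independent entries would have the coefficient $2$.

The same obstacle is familiar in the complex case; see \cite{as,ds} for background. The Sudakov--Fernique inequality gives Chevet's bound with an extra factor $\sqrt2$. Such a factor is harmless for orders of magnitude, but it loses the location of a threshold. Sharp results are available by other methods in special situations. For Euclidean operator norms one can use explicit eigenvalue densities \cite{ht}, or free probability with logarithmic error terms \cite{bbh}. For the complex LASSO one can use asymptotic message passing \cite{mayb}. We are not aware of an earlier comparison theorem over the complex numbers or the quaternions that has the real coefficients and holds for arbitrary sets.

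Three questions have to be answered to obtain one.
\begin{itemize}
\item What can be true? The covariance of $\re(u^*\G v)$ contains products of the imaginary parts of $u^*u'$ and $v^*v'$. These have no sign, and the comparison already fails for two indices and a $1\times1$ matrix (Example \ref{ex:1}). An additive constant is thus the best that can be hoped for.
\item Why should the imaginary parts be negligible? They need not be small for a given pair of indices. We show that they are small on average over the pairs that compete for the maximum, with a bound free of the dimension and of the index set.
\item How can this bound be integrated? It degenerates at one end of the usual Gaussian interpolation, where it would cost a logarithm. We remove the logarithm by changing an exponential tilt along the path.
\end{itemize}

The main result, Theorem \ref{t:1}, says that an additive constant is enough for all maxima. Theorem \ref{t:3} says the same for the smallest value of $|\G v|$ on a subset of the sphere. These errors have the same order as the deviation terms already present in the real theory. For general min--max problems our error is of lower order, but it is not dimension-free (Theorems \ref{t:2} and \ref{t:4}).

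Some ingredients come from elsewhere. Lemma \ref{l:3} is a case of the classical energy identity for the Gaussian divergence \cite[Section 1.3]{nu}. Interpolating a partial exponential average follows Guerra \cite{gu}. A qualitative relative of Lemma \ref{l:4} is Panchenko's result \cite{pa} that, after a perturbation, overlap matrices in vector spin glasses are symmetric in the limit.

Section 2 collects preliminaries. Section 3 states and proves the comparison theorems. Section 4 contains the counterexample and the applications.

Throughout, $|\cdot|$ is the Euclidean norm, and $g$, $h$, $\gamma$ are independent standard Gaussian variables in $\R^M$, $\R^N$, $\R$, independent of all matrices. The radius and Gaussian width of a nonempty bounded set are $r(T)=\sup_{v\in T}|v|$ and $w(T)=\E\sup_{v\in T}\ip hv$. We put $\mu_M=\E|g|$. An expected supremum means the supremum of the expected maxima over finite subsets. This is the usual value for continuous processes on subsets of Euclidean space.

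\section{Preliminaries}

\subsection{Quaternion and complex Gaussian matrices}

Let $\F$ be $\R$, $\mathbb C$ or the quaternion skew-field $\mathbb Q$. It has $d=0$, $1$ or $3$ imaginary units $\mathbf e_1,\dots,\mathbf e_d$. Put
\[
M=(d+1)m,\qquad N=(d+1)n .
\]
We identify $\F^m$ with $\R^M$ and $\F^n$ with $\R^N$, using $\ip u{u'}=\re(u^*u')$. On either space the real linear maps $J_cu=-u\mathbf e_c$ are orthogonal and skew-symmetric, and
\[
u^*u'=\ip u{u'}+\sum_{c=1}^d\ip u{J_cu'}\,\mathbf e_c .
\]
We call the numbers $\ip u{J_cu'}$ the \emph{imaginary overlaps} of $u$ and $u'$.

As in \cite{llj}, a Gaussian matrix $\G\in\F^{m\times n}$ is one whose $(d+1)mn$ real components are independent $N(0,1)$ variables. The letter $\G$ always denotes such a matrix.

\begin{lemma}\label{l:1}
For $u,u'\in\F^m$ and $v,v'\in\F^n$,
\begin{equation}\label{eq:cov}
\E\,\ip u{\G v}\ip{u'}{\G v'}=\ip u{u'}\ip v{v'}+\sum_{c=1}^d\ip u{J_cu'}\ip v{J_cv'} .
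\end{equation}
In particular, $\G v$ is a standard Gaussian vector in $\R^M$ when $|v|=1$.
\end{lemma}

\begin{proof}
Since $\re(ab)=\re(ba)$, we have $\ip u{\G v}=\sum_{i,j}\ip{\G_{ij}}{u_iv_j^*}$. The covariance is therefore
\[
\sum_{i,j}\re\big(v_ju_i^*u_i'(v_j')^*\big)=\re\big((u^*u')(v^*v')^*\big),
\]
which is \eqref{eq:cov}. For $v=v'$ the sum over $c$ vanishes.
\end{proof}

\subsection{Real comparison theorems and Gaussian inequalities}

Define Gordon's auxiliary process by
\[
Y(u,v)=|v|\ip gu+|u|\ip hv .
\]
Let $\Gamma$ be a real $M\times N$ Gaussian matrix and $\psi$ a deterministic function. The real comparison theorems \cite{ch,go1,go2} state that, over finite sets,
\begin{align}
\E\max_{(u,v)}\big[\ip u{\Gamma v}+\psi(u,v)\big]&\le\E\max_{(u,v)}\big[Y(u,v)+\psi(u,v)\big],\label{eq:real}\\
\E\min_v\max_u\big[\ip u{\Gamma v}+|u||v|\gamma+\psi(u,v)\big]&\ge\E\min_v\max_u\big[Y(u,v)+\psi(u,v)\big].\notag
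\end{align}
Both rest on the inequality $(|u||u'|-\ip u{u'})(|v||v'|-\ip v{v'})\ge0$. For $\G$, the sum in \eqref{eq:cov} is added to the left-hand side. For pairs of unit vectors at distance $\epsilon$, the product is of order $\epsilon^4$, while the added sum can be negative and of order $\epsilon^2$.

We will use the following standard facts.

\begin{lemma}[{\cite[Theorems 3.20 and 5.4--5.6]{blm}}]\label{l:2}
Let $F$ be an $\ell$-Lipschitz function of a standard Gaussian vector, and let $\lambda,t>0$. Then
\[
\operatorname{Var}F\le\ell^2,\qquad
\log\E e^{\lambda F}\le\lambda\E F+\frac{\lambda^2\ell^2}2,\qquad
\PP\{F\ge\E F+\ell t\}\le e^{-t^2/2}.
\]
Moreover, by the logarithmic Sobolev inequality,
\[
\frac{\E[\lambda Fe^{\lambda F}]}{\E e^{\lambda F}}-\log\E e^{\lambda F}\le\frac{\lambda^2\ell^2}2 .
\]
\end{lemma}

The variance bound gives $\mu_M\ge\sqrt{M-1}\ge\sqrt M-1$. Together with $\mu_1=\sqrt{2/\pi}$, it also gives $\mu_M\ge\sqrt{M/2}$ for all $M$.

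\section{Comparison analysis}

The results are listed in Section \ref{s:31}. Section \ref{s:32} bounds the imaginary overlaps and derives one general inequality, from which the results are deduced in Section \ref{s:33}. No set is assumed to be invariant under multiplication by unit scalars. The numerical constants have not been optimized.

\subsection{Main results}\label{s:31}

\begin{theorem}[Comparison of maxima]\label{t:1}
Let $(u_t,v_t,\psi_t)\in\F^m\times\F^n\times\R$ be any nonempty family with $\rho=\sup_t|u_t||v_t|<\infty$. Then
\[
\E\sup_t\big[\re(u_t^*\G v_t)+\psi_t\big]\le\E\sup_t\big[|v_t|\ip g{u_t}+|u_t|\ip h{v_t}+\psi_t\big]+14\rho .
\]
\end{theorem}

The number $\rho$ is the largest standard deviation of a single variable $\re(u_t^*\G v_t)$.

\begin{theorem}[Comparison of Lipschitz functions]\label{t:2}
Let $v_t\in\F^n$ be unit vectors and let $f_t:\F^m\to\R$ be $1$-Lipschitz. Then
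\[
\E\sup_tf_t(\G v_t)\le\E\sup_t\big[f_t(g)+\ip h{v_t}\big]+\varepsilon,
\]
where one may take

{\rm(i)} $\varepsilon=5\sqrt{1+L\sqrt M}+6L$, if $L\ge0$ and every $f_t(y)+\frac L2|y|^2$ is convex;

{\rm(ii)} $\varepsilon=14M^{1/6}$, with no further assumption.
\end{theorem}

Thus $\varepsilon=5$ for convex functions. The error is also dimension-free for losses $M^{-1/2}\sum_i\ell_i(y_i)$ with uniformly bounded $\ell_i'$ and $\ell_i''$.

\begin{corollary}[Chevet's inequality]\label{c:1}
For all nonempty bounded $S\subset\F^m$ and $T\subset\F^n$,
\[
\E\sup_{u\in S,\,v\in T}\re(u^*\G v)\le r(T)\,w(S)+r(S)\,w(T)+6\,r(S)\,r(T).
\]
\end{corollary}

\begin{theorem}[Escape through a mesh]\label{t:3}
For every nonempty subset $T$ of the unit sphere of $\F^n$,
\[
\mu_M-w(T)-280\le\E\inf_{v\in T}|\G v|\le\E\sup_{v\in T}|\G v|\le\mu_M+w(T)+5 .
\]
\end{theorem}

\begin{theorem}[Min--max theorem]\label{t:4}
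Let $S\subset\F^m$ and $T\subset\F^n$ be nonempty compact subsets of the unit balls, and let $\psi$ be continuous on $S\times T$. Put
\[
\Phi(\G)=\min_{v\in T}\max_{u\in S}\big[\re(u^*\G v)+\psi(u,v)\big],\qquad
\phi(g,h)=\min_{v\in T}\max_{u\in S}\big[Y(u,v)+\psi(u,v)\big].
\]
Then $\E\Phi\ge\E\phi-60(M+N)^{1/3}$. If $S$ and $T$ are convex, and $\psi$ is concave in $u$ and convex in $v$, then
\[
|\E\Phi-\E\phi|\le60(M+N)^{1/3}.
\]
\end{theorem}

Each quantity estimated above is a Lipschitz function of the real components of $\G$, with constant $\rho$, $r(S)r(T)$ or $1$. Lemma \ref{l:2} therefore turns every bound into a deviation bound.

The quantity $\phi$ does not depend on the field. Hence, in the convex case, the expected value for an $m\times n$ quaternion Gaussian matrix is within $120(4m+4n)^{1/3}$ of that for a real $4m\times4n$ matrix with independent entries.

\subsection{Statistical analysis of imaginary overlaps}\label{s:32}

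Let $J$ be a skew-symmetric orthogonal $D\times D$ matrix. For real symmetric matrices $A,B$, define
\[
\omega(A,B)=\tr(JAJ^TB),\qquad\omega(A)=\omega(A,A).
\]
This bilinear form is symmetric, and it is nonnegative when $A,B\succeq0$. Consequently
\begin{equation}\label{eq:omega}
0\preceq A\preceq B\ \Longrightarrow\ \omega(A)\le\omega(B),\qquad
\omega(A,I)=\tr A,\qquad\omega(xx^T)=0 .
\end{equation}
The next lemma bounds this quadratic function of a Hessian by first derivatives alone.

\begin{lemma}\label{l:3}
Let $z$ be standard Gaussian in $\R^D$. Let $U$ be smooth, with all derivatives of at most exponential growth. Then $\E\,\omega(\nabla^2U(z))\le\E|\nabla U(z)|^2$.
\end{lemma}

\begin{proof}
The field $\xi=J\nabla U$ has zero divergence, because $J$ is skew-symmetric. Two Gaussian integrations by parts give
\[
0\le\E\ip z\xi^2=\E|\xi|^2+\E\sum_{i,j}z_j\,\xi_i\,\partial_i\xi_j
=\E|\xi|^2+\E\sum_{i,j}\partial_j\xi_i\,\partial_i\xi_j .
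\]
The last sum is $\tr(J\nabla^2UJ\nabla^2U)=-\omega(\nabla^2U)$.
\end{proof}

Given finitely many functions $\varphi_t(z)$ and parameters $0<\lambda\le\beta$, we use the notation
\begin{equation}\label{eq:gibbs}
F=\frac1\beta\log\sum_te^{\beta\varphi_t},\qquad
p_t=e^{\beta(\varphi_t-F)},\qquad
\tE X=\frac{\E_z[Xe^{\lambda F}]}{\E_ze^{\lambda F}} .
\end{equation}
We write $\av(X_t)=\sum_tp_tX_t$ and $\av(X_{tt'})=\sum_{t,t'}p_tp_{t'}X_{tt'}$. Integration by parts gives
\begin{equation}\label{eq:ibp}
\tE\ip z{\nabla F}=\tE\big[\Delta F+\lambda|\nabla F|^2\big].
\end{equation}

\begin{lemma}\label{l:4}
Let $0<\sigma\le1$ and $L\ge0$. Suppose that the $\varphi_t:\R^D\to\R$ have bounded derivatives of all positive orders, and that
\[
\nabla\varphi_t=\sigma x_t,\qquad|x_t|\le1,\qquad\nabla^2\varphi_t\succeq-\sigma^2LI .
\]
Then
\[
\beta\,\tE\av\big(\ip{x_t}{Jx_{t'}}^2\big)\le\frac2{\lambda\sigma^2}\big(1+L(\sqrt D+\lambda\sigma)\big)^2 .
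\]
\end{lemma}

For $L=0$, the right-hand side does not depend on $\beta$, on $D$, or on the number of indices.

\begin{proof}
Put $\bar x=\av(x_t)$, $C=\av(x_tx_t^T)-\bar x\bar x^T$ and $B=\beta C+\frac\lambda2\bar x\bar x^T$. By \eqref{eq:omega},
\[
\av\big(\ip{x_t}{Jx_{t'}}^2\big)=\omega(C+\bar x\bar x^T)=\omega(C)+2\omega(C,\bar x\bar x^T),
\]
while $\omega(B)=\beta^2\omega(C)+\beta\lambda\,\omega(C,\bar x\bar x^T)$. All terms are nonnegative and $\lambda\le\beta$, so
\begin{equation}\label{eq:B}
\beta\av\big(\ip{x_t}{Jx_{t'}}^2\big)\le\frac2\lambda\,\omega(B).
\end{equation}

We have $\nabla F=\sigma\bar x$ and $\nabla^2F=\av(\nabla^2\varphi_t)+\beta\sigma^2C$. Let $U=e^{\lambda F/2}$ and $H=B+\sigma^{-2}\av(\nabla^2\varphi_t)$. Then
\[
\nabla U=\frac{\lambda\sigma}2U\bar x,\qquad\nabla^2U=\frac{\lambda\sigma^2}2UH .
\]
Lemma \ref{l:3} thus gives $\tE\,\omega(H)\le\sigma^{-2}$. Since $0\preceq B\preceq H+LI$, we obtain from \eqref{eq:omega} that
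\begin{equation}\label{eq:H}
\tE\,\omega(B)\le\sigma^{-2}+2L\,\tE\tr H+L^2D .
\end{equation}

Next, $\sigma^2\tr H=\Delta F+\frac\lambda2|\nabla F|^2$. By \eqref{eq:ibp}, $\sigma^2\tE\tr H\le\tE\ip z{\nabla F}\le\sigma\tE|z|$. One more integration by parts gives
\[
\tE|z|^2=D+\lambda\tE\ip z{\nabla F}\le D+\lambda\sigma(\tE|z|^2)^{1/2},
\]
and so $\tE|z|\le\sqrt D+\lambda\sigma$. As $\sigma\le1$, the right-hand side of \eqref{eq:H} is at most $\sigma^{-2}(1+L(\sqrt D+\lambda\sigma))^2$. Now apply \eqref{eq:B}.
\end{proof}

All four theorems will follow from one inequality for the following class of functions.

\begin{definition}
For $0<\eta\le1$, let $\mathcal D_\eta=\{(u,q)\in\R^M\times\R:\ |u|\le q,\ \eta\le q\le1\}$. A function $f:\R^M\times\R\to\R$ is \emph{$\eta$-admissible} if
\[
f(x+x')-f(x)\le\max_{\xi\in\mathcal D_\eta}\ip\xi{x'}\qquad\text{for all }x,x' .
\]
\end{definition}

Affine functions with gradient in $\mathcal D_\eta$ are admissible. Admissibility is preserved by translations, by averages, and by finite-valued suprema and infima. An admissible function is $\sqrt2$-Lipschitz. If it is differentiable, its gradient lies in $\mathcal D_\eta$, because this set is closed and convex.

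\begin{theorem}\label{t:5}
Let $v_t\in\F^n$ be unit vectors. Let the $f_t$ be $\eta$-admissible, and suppose that $f_t(y,s)+\frac{L_1}2|y|^2+\frac{L_2}2s^2$ is convex, where $L_1,L_2\ge0$. For $\kappa>0$ put
\[
\theta_1=1+L_1(\sqrt M+\kappa),\qquad\theta_2=1+L_2(\sqrt N+\kappa).
\]
Then
\[
\E\sup_tf_t(\G v_t,\gamma)\le\E\sup_tf_t\big(g,\ip h{v_t}\big)+(2-\eta^2)\kappa+\frac{2d\,\theta_1\theta_2}{\eta^2\kappa}.
\]
\end{theorem}

\begin{proof}
We may assume that the index set is finite. Convolution with a smooth compactly supported probability density preserves the hypotheses and approximates $f_t$ uniformly. We may therefore also assume that all derivatives of positive order are bounded. This justifies the differentiations and integrations by parts below.

\emph{Step 1: the path.} Let $z=(g,h)$, and let $\zeta$ be the standard Gaussian vector formed by $\gamma$ and the real components of $\G$. Fix $\beta>\kappa$ and put $\tau_0=(\kappa/\beta)^2$. For $\tau_0\le\tau\le1$ define
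\[
\varphi_t=f_t\big(\sqrt{1-\tau}\,\G v_t+\sqrt\tau\,g,\ \sqrt{1-\tau}\,\gamma+\sqrt\tau\,\ip h{v_t}\big),
\qquad\lambda=\frac\kappa{\sqrt\tau}\le\beta .
\]
With the notation \eqref{eq:gibbs}, in which $\zeta$ is held fixed, set
\[
\Psi=\frac1\lambda\log\E_ze^{\lambda F},\qquad\Lambda(\tau)=\E_\zeta\Psi .
\]

Let $(u_t,q_t)\in\mathcal D_\eta$ be the gradient of $f_t$ at the point displayed above. For a pair $t,t'$ and $1\le c\le d$, write
\[
a_0=\ip{u_t}{u_{t'}},\quad b_0=\ip{v_t}{v_{t'}},\quad a_c=\ip{u_t}{J_cu_{t'}},\quad b_c=\ip{v_t}{J_cv_{t'}} .
\]
Then $\nabla_z\varphi_t=\sqrt\tau\,x_t$ with $x_t=(u_t,q_tv_t)$. Also $\nabla_\zeta\varphi_t=\sqrt{1-\tau}\,y_t$, where $y_t$ is the coefficient vector of the linear form $\zeta\mapsto\ip{u}{\G v_t}+q\gamma$ at $(u,q)=(u_t,q_t)$. By Lemma \ref{l:1},
\begin{equation}\label{eq:diff}
\ip{y_t}{y_{t'}}-\ip{x_t}{x_{t'}}=(q_tq_{t'}-a_0)(1-b_0)+\sum_{c=1}^da_cb_c\ \ge\ -\sum_{c=1}^d|a_cb_c| ,
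\end{equation}
and $|y_t|=|x_t|$. Both $(\G v_t,\gamma)$ and $(g,\ip h{v_t})$ are standard Gaussian in $\R^{M+1}$. Hence $\Delta_z\varphi_t=\tau\Delta f_t$ and $\Delta_\zeta\varphi_t=(1-\tau)\Delta f_t$.

\emph{Step 2: the derivative.} Put $\bar x=\av(x_t)$, $\bar y=\av(y_t)$ and $P=\av(\Delta f_t+\beta|x_t|^2)$. For $\tau<1$,
\[
\partial_\tau F=\frac{\ip z{\nabla_zF}}{2\tau}-\frac{\ip\zeta{\nabla_\zeta F}}{2(1-\tau)} .
\]
By \eqref{eq:ibp},
\[
\tE\ip z{\nabla_zF}=\tau\,\tE\big[P-(\beta-\lambda)|\bar x|^2\big].
\]
Since $\nabla_\zeta\Psi=\tE\nabla_\zeta F$, integration by parts in $\zeta$ gives
\[
\E_\zeta\tE\ip\zeta{\nabla_\zeta F}=\E_\zeta\Delta_\zeta\Psi
=(1-\tau)\,\E_\zeta\Big(\tE\big[P-(\beta-\lambda)|\bar y|^2\big]-\lambda|\tE\bar y|^2\Big).
\]
The terms $P$ cancel, and we are left with
\begin{equation}\label{eq:der}
\E_\zeta\tE\,\partial_\tau F=\frac{\beta-\lambda}2\,\E_\zeta\tE\big[|\bar y|^2-|\bar x|^2\big]+\frac\lambda2\,\E_\zeta|\tE\bar y|^2 .
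\end{equation}
The $\gamma$-coordinate of $y_t$ is $q_t\ge\eta$, so $|\tE\bar y|^2\ge\eta^2$.

The parameter $\lambda$ also varies, with $\lambda'=-\lambda/(2\tau)$. The function $F$ is $\sqrt{2\tau}$-Lipschitz in $z$. The last inequality of Lemma \ref{l:2} therefore gives
\[
\partial_\lambda\Psi=\lambda^{-2}\big(\lambda\tE F-\log\E_ze^{\lambda F}\big)\le\tau ,
\]
so that $\lambda'\partial_\lambda\Psi\ge-\lambda/2$. Combining this with \eqref{eq:diff} and \eqref{eq:der}, we get
\begin{equation}\label{eq:low}
\Lambda'(\tau)\ge-\frac\beta2\sum_{c=1}^d\E_\zeta\tE\av|a_cb_c|-\frac{(1-\eta^2)\lambda}2 .
\end{equation}

\emph{Step 3: the imaginary overlaps.} Fix $\zeta$ and $h$. Under $\tE$, the conditional law of $g$ is the Gaussian law tilted by $e^{\lambda F}$. Lemma \ref{l:4} applies to the functions $g\mapsto\varphi_t$, with $\sigma=\sqrt\tau$, $L=L_1$ and $\lambda\sigma=\kappa$. In the same way it applies to $h\mapsto\varphi_t$ for fixed $\zeta$ and $g$. These functions have gradient $\sqrt\tau q_tv_t$ and Hessian $\tau(\partial_s^2f_t)v_tv_t^T\succeq-\tau L_2I$. Averaging over the fixed Gaussian vector, we find
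\[
\beta\,\tE\av(a_c^2)\le\frac{2\theta_1^2}{\lambda\tau},\qquad
\beta\,\tE\av\big((q_tq_{t'}b_c)^2\big)\le\frac{2\theta_2^2}{\lambda\tau}.
\]
Since $q_tq_{t'}\ge\eta^2$, the Cauchy--Schwarz inequality and \eqref{eq:low} yield
\[
\Lambda'(\tau)\ge-\Big(\frac{d\,\theta_1\theta_2}{\eta^2\kappa}+\frac{(1-\eta^2)\kappa}2\Big)\frac1{\sqrt\tau}.
\]
The right-hand side is integrable at $0$, and hence
\[
\Lambda(\tau_0)\le\Lambda(1)+\frac{2d\,\theta_1\theta_2}{\eta^2\kappa}+(1-\eta^2)\kappa .
\]

\emph{Step 4: the endpoints.} By Jensen's inequality, $\Lambda(\tau_0)$ is at least $\E\max_t\varphi_t$ evaluated at $\tau_0$. As $\beta\to\infty$, this tends to $\E\max_tf_t(\G v_t,\gamma)$. At $\tau=1$ we have $\lambda=\kappa$, and $F$ is $\sqrt2$-Lipschitz. Lemma \ref{l:2} gives $\Lambda(1)\le\E F+\kappa$, and $\E F\to\E\max_tf_t(g,\ip h{v_t})$. Letting $\beta\to\infty$ completes the proof.
\end{proof}

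\subsection{Proofs of Theorems \ref{t:1}--\ref{t:4}}\label{s:33}

We use $2d\le6$ throughout. For an $\ell$-Lipschitz function $f$ and $L>0$, let
\[
f^L(x)=\sup_{x'}\Big[f(x+x')-\frac L2|x'|^2\Big].
\]
Then $f^L$ is $\ell$-Lipschitz, and it is admissible if $f$ is. The function $f^L(x)+\frac L2|x|^2$ is a supremum of affine functions, so it is convex. Finally,
\begin{equation}\label{eq:moreau}
f\le f^L\le f+\frac{\ell^2}{2L}.
\end{equation}

\begin{proof}[\textbf{Proof of Theorem \ref{t:1}}]
We may assume that the family is finite and, by scaling, that $\rho=1$. Put $\rho_t=|u_t||v_t|$, and let $A$ be the expectation on the right-hand side of the theorem. For $j\ge0$ consider those sets $I_j=\{t:2^{-j-1}<\rho_t\le2^{-j}\}$ that are nonempty, and put
\[
X_j=\max_{t\in I_j}\big[\ip{u_t}{\G v_t}+\psi_t\big].
\]
Apply Theorem \ref{t:5} on $I_j$ to the unit vectors $v_t/|v_t|$ and the affine functions
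\[
f_t(y,s)=2^j\big(|v_t|\ip{u_t}y+\rho_ts+\psi_t\big).
\]
Here $\eta=1/2$ and $L_1=L_2=0$. The best $\kappa$ gives an error of at most $\min_\kappa(7\kappa/4+24/\kappa)=2\sqrt{42}<13$. By Jensen's inequality, deleting $\gamma$ can only decrease the left-hand side. Therefore $\E X_j\le A+13\cdot2^{-j}$.

The variable $X_j$ is $2^{-j}$-Lipschitz, so $\E(X_j-\E X_j)_+\le\frac12(\operatorname{Var}X_j)^{1/2}\le2^{-j-1}$. An index with $\rho_t=0$ contributes the constant $\psi_t\le A$. The whole maximum is thus at most $A+13+\sum_j(X_j-\E X_j)_+$, whose expectation is at most $A+14$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{t:2}}]
(i) The functions $f_t(y)+s$ are $1$-admissible, and $\E\gamma=0$. Theorem \ref{t:5}, with $L_1=L$ and $L_2=0$, gives the error $\kappa+6(1+L\sqrt M)/\kappa+6L$. Choose $\kappa=\sqrt{6(1+L\sqrt M)}$ and use $2\sqrt6<5$.

(ii) Apply (i) to $f_t^L$ with $L=M^{-1/6}$. By \eqref{eq:moreau}, the error is at most
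\[
5\sqrt{1+M^{1/3}}+6M^{-1/6}+\tfrac12M^{1/6}\le14M^{1/6}.\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{c:1}}]
By scaling, let $r(S)=r(T)=1$. The function $f(y)=\sup_{u\in S}\ip uy$ is convex and $1$-Lipschitz. Extend each $v\in T$ to the unit vector $\tilde v=(v,\sqrt{1-|v|^2})\in\F^{n+1}$, and extend $\G$ to $\tilde\G$ by an independent Gaussian column. Jensen's inequality in that column and Theorem \ref{t:2}(i) give
\[
\E\sup_vf(\G v)\le\E\sup_vf(\tilde\G\tilde v)\le w(S)+w(T)+\E\gamma_++5 .
\]
Finally, $\E\gamma_+<1$.
\end{proof}

The lower bound in Theorem \ref{t:3} needs one more idea, since $-|y|$ has unbounded curvature at the origin. We first use Theorem \ref{t:2}(ii) to show that the interpolation moves away from the origin. We then use Theorem \ref{t:2}(i) on dyadic pieces of the path.

\begin{proof}[\textbf{Proof of Theorem \ref{t:3}}]
The upper bound is Theorem \ref{t:2}(i) with $f_t(y)=|y|$. For the lower bound, write $\mu=\mu_M$ and $w=w(T)$. We may assume that $T$ is finite and $w\le\mu$. Define
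\[
Z_\tau(v)=\sqrt{1-\tau}\,\G v+\sqrt\tau\,g,\qquad
V(\tau)=\E\max_{v\in T}\big[-|Z_\tau(v)|+\sqrt\tau\ip hv\big].
\]
Then $V(0)=-\E\min_v|\G v|$ and $V(1)=w-\mu$. We must show that $V(0)\le V(1)+280$.

\emph{Step 1: comparison on a subinterval.} Let $\tau<\tau'$ and $\sigma=\sqrt{\tau'-\tau}$. Let $\varrho$ be a $1$-Lipschitz function. Condition on $(\G,g,h)$, and apply Theorem \ref{t:2}, with independent copies of these variables, to
\[
f_v(y)=\sigma^{-1}\Big[-\varrho\big(\sqrt{1-\tau'}\,\G v+\sqrt\tau\,g+\sigma y\big)+\sqrt\tau\ip hv\Big].
\]
Since variances of independent Gaussian variables add, we obtain
\begin{equation}\label{eq:piece}
\E\max_v\big[-\varrho(Z_\tau(v))+\sqrt\tau\ip hv\big]\le
\E\max_v\big[-\varrho(Z_{\tau'}(v))+\sqrt{\tau'}\ip hv\big]+\sigma\varepsilon .
\end{equation}
We may always take $\varepsilon=14M^{1/6}$. If $\varrho(y)-|y|^2/(2R)$ is concave, we may take the $\varepsilon$ of Theorem \ref{t:2}(i) with $L=\sigma/R$.

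\emph{Step 2: distance from the origin.} Let $\nu_\tau=\min_v|Z_\tau(v)|$, where $\tau<1$. Conditionally on $g$, apply Theorem \ref{t:2}(ii) to $y\mapsto-|y+\sqrt{\tau/(1-\tau)}\,g|$ and multiply by $\sqrt{1-\tau}$. This gives
\[
\E\nu_\tau\ge\mu-\sqrt{1-\tau}\,w-14M^{1/6}\ge\frac{\tau\mu}2-14M^{1/6}.
\]
Put $\tau_*=56M^{1/6}/\mu\le80M^{-1/3}$ and $R_\tau=\tau\mu/8$. For $\tau\ge\tau_*$ we have $\E\nu_\tau\ge2R_\tau$ and $R_\tau\ge7$. The variable $\nu_\tau$ is $1$-Lipschitz in $(\G,g)$, and $(x-R)_+\le x^2/(4R)$ for all real $x$. Hence
\begin{equation}\label{eq:away}
\E(R_\tau-\nu_\tau)_+\le\frac{\operatorname{Var}\nu_\tau}{4R_\tau}\le\frac1{4R_\tau}\qquad(\tau_*\le\tau<1).
\end{equation}

\emph{Step 3: one dyadic piece.} Let $\tau_*\le\tau\le1/2$ and $R=R_\tau$. Define $\varrho(y)=|y|$ for $|y|\ge R$, and $\varrho(y)=(|y|^2+R^2)/(2R)$ otherwise. This function is $1$-Lipschitz, $\varrho(y)-|y|^2/(2R)$ is concave, and
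\[
|y|\le\varrho(y)\le|y|+\tfrac12(R-|y|)_+ .
\]
Use \eqref{eq:piece} with $\tau'=2\tau$. Here $\sigma=\sqrt\tau$ and $L\sqrt M=8\sqrt M/(\mu\sqrt\tau)\le12/\sqrt\tau$. Together with \eqref{eq:away}, this gives
\begin{equation}\label{eq:dyadic}
V(\tau)-V(2\tau)\le5\sqrt{13}\,\tau^{1/4}+\frac{6\tau}{R_\tau}+\frac1{8R_\tau}
\le19\tau^{1/4}+\tau+\frac1{8R_\tau}.
\end{equation}

\emph{Step 4: summation.} Let $j_*$ be the largest integer $j\ge0$ with $2^{-j}\ge\tau_*$, or $j_*=0$ if there is none. In both cases $2^{-j_*}\le2\tau_*$. Inequality \eqref{eq:piece}, with $\varrho(y)=|y|$, gives
\[
V(0)-V(2^{-j_*})\le14M^{1/6}\sqrt{2\tau_*}\le14\sqrt{160}<178 .
\]
Now sum \eqref{eq:dyadic} over $\tau=2^{-j}$ with $1\le j\le j_*$. The numbers $R_\tau$ are at least $7$ and form a geometric sequence of ratio $2$. Therefore
\[
V(2^{-j_*})-V(1)\le\frac{19}{2^{1/4}-1}+1+\frac1{28}<102 .\qedhere
\]
\end{proof}

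\begin{proof}[\textbf{Proof of Theorem \ref{t:4}}]
Put $D=M+N$, $\eta=D^{-1/6}$, $L=D^{-1/3}$ and $\kappa=D^{1/3}$. Write each $v\in T$ as $|v|\hat v$ with $|\hat v|=1$, and define the $\eta$-admissible function
\[
f_v(y,s)=\min_{u\in S}\big[\,|v|\ip uy+\max\{\eta,|u||v|\}\,s-\psi(u,v)\big].
\]
Then
\[
-\Phi(-\G)\le\sup_vf_v(\G\hat v,\gamma)+|\gamma|,\qquad
\sup_vf_v\big(g,\ip h{\hat v}\big)\le-\phi(-g,-h)+\eta|h| .
\]
Apply Theorem \ref{t:5} to the functions $f_v^L$ with $L_1=L_2=L$. We have $\eta^2\kappa=1$ and $\theta_1,\theta_2\le2+D^{1/6}\le3D^{1/6}$. By \eqref{eq:moreau} and the symmetry of the Gaussian law,
\[
\E\phi-\E\Phi\le1+\eta\sqrt N+L^{-1}+2\kappa+54D^{1/3}\le60D^{1/3}.
\]

The reverse bound uses the duality argument of \cite{st,toh}. In the convex case, the minimax theorem gives
\[
-\Phi(\G)=\min_{u\in S}\max_{v\in T}\big[\ip v{-\G^*u}-\psi(u,v)\big].
\]
The matrix $-\G^*$ is Gaussian, so the bound just proved applies to this problem. It yields
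\[
\E\Phi\le\E\max_{u\in S}\min_{v\in T}\big[Y(u,v)+\psi(u,v)\big]+60D^{1/3}\le\E\phi+60D^{1/3}.\qedhere
\]
\end{proof}

\section{Examples and applications}

We first examine sharpness, and then give two applications.

\begin{example}\label{ex:1}
The additive term in Theorem \ref{t:1} cannot be removed. Let $\F=\mathbb C$ or $\mathbb Q$, let $m=n=1$ and $\psi=0$, and take the two pairs $(u,v)=(e^{\mp\mathbf i\alpha},e^{\pm\mathbf i\alpha})$ with $\alpha=\pi/8$. Then $\re(u^*\G v)=\re(\G e^{\pm2\mathbf i\alpha})$, and
\[
\E\max\re(u^*\G v)-\E\max Y(u,v)=\sqrt{2/\pi}\,\big(\sin2\alpha-\sqrt2\sin\alpha\big)>0.13 .
\]
The example embeds in every dimension. Thus \eqref{eq:real} is false over $\mathbb C$ and $\mathbb Q$, and for all $m,n$ the best constant in Theorem \ref{t:1} lies between $0.13$ and $14$.
\end{example}

\begin{example}
The coefficients of the widths in Corollary \ref{c:1} cannot be lowered. If $S$ is the unit ball and $T$ is one unit vector, the left-hand side equals $w(S)=\mu_M$, which is unbounded in $m$, while $w(T)=0$. The roles of $S$ and $T$ can be exchanged.

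For quaternion matrices, take $S$ and $T$ to be the images of unit balls under $\mathbf S^*$ and $\mathbf T$. The corollary gives
\[
\E\|\mathbf{SGT}\|_2\le2\big(\|\mathbf S\|_2\|\mathbf T\|_F+\|\mathbf S\|_F\|\mathbf T\|_2\big)+6\|\mathbf S\|_2\|\mathbf T\|_2 ,
\]
which has the sharp leading coefficient in place of that in \eqref{eq:llj}.
\end{example}

Exact recovery by convex programming depends on whether the null space of the measurement matrix meets a cone of descent directions \cite{almt,crpw}. Such cones are only real convex, even when the signal is complex or quaternion valued. Let $\Pi_K$ be the projection onto a closed convex cone $K$. The statistical dimension of $K$ is $\delta(K)=\E|\Pi_Kh|^2$. The polar cone satisfies $\delta(K^\circ)=N-\delta(K)$, and $\delta(K)=\dim K$ for a subspace \cite{almt}. For real Gaussian matrices the transition occurs when the number of rows is $\delta(K)$ \cite{almt}. We now obtain the same location over $\mathbb C$ and $\mathbb Q$, for every cone.

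\begin{corollary}[Phase transition for convex cones]\label{c:2}
Let $K\subset\F^n=\R^N$ be a closed convex cone, and let $\delta=\delta(K)$, $1\le m<n$ and $t>0$.

{\rm(i)} If $\sqrt M\ge\sqrt\delta+281+t$, then $\PP\{K\cap\ker\G\ne\{0\}\}\le e^{-t^2/2}$.

{\rm(ii)} If $\sqrt{N-M}\ge\sqrt{N-\delta}+281+t$, then $\PP\{K\cap\ker\G=\{0\}\}\le e^{-t^2/2}$.

\noindent In particular, the transition occurs at $(d+1)m=\delta(K)+O(\sqrt n)$, uniformly in $K$.
\end{corollary}

\begin{proof}
(i) We may assume $K\ne\{0\}$. Let $T$ be the intersection of $K$ with the unit sphere. Then $w(T)\le\E|\Pi_Kh|\le\sqrt\delta$, so $\E\min_{v\in T}|\G v|\ge t$ by Theorem \ref{t:3}. Apply Lemma \ref{l:2}.

(ii) The space $\mathcal N=\ker\G$ is a uniformly distributed $\F$-subspace of dimension $n-m$. Its real orthogonal complement is its orthogonal complement over $\F$. It therefore has the law of the kernel of an $(n-m)\times n$ Gaussian matrix. By (i), $\mathcal N^\perp\cap K^\circ=\{0\}$ except with probability $e^{-t^2/2}$.

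On this event the convex cone $\mathcal N+K$ has trivial polar, so it equals $\R^N$. Suppose that also $\mathcal N\cap K=\{0\}$. For $x\in K$, write $-x=y+x'$ with $y\in\mathcal N$ and $x'\in K$. Then $x+x'\in\mathcal N\cap K$, so $-x=x'\in K$. Thus $K$ is a subspace complementary to $\mathcal N$, and $\delta=M$. This contradicts the hypothesis.
\end{proof}

We return to the randomized QSVD of \cite{llj}. Let $\mathbf A\in\mathbb Q^{m\times n}$, $m\ge n$, have the QSVD
\[
\mathbf A=\mathbf U_1\Sigma_1\mathbf V_1^*+\mathbf U_2\Sigma_2\mathbf V_2^*,
\]
whose first term $\mathbf A_k$ contains the $k<n$ largest singular values. Let $\Om$ be an $n\times(k+p)$ quaternion Gaussian matrix with $k+p\le n$. Let $\mathbf Q$ be an orthonormal basis of the range of $\mathbf A\Om$, and put $\Om_i=\mathbf V_i^*\Om$. These two matrices are independent and Gaussian. By \cite[Section 4.2]{llj} and unitary invariance, $|\Om_1^\dag x|^{-2}\sim\chi^2_{4p+4}$ for every fixed unit vector $x$. The same section gives $\E\|\Om_1^\dag\|_2\le e\sqrt{4k+4p+2}/(2p+2)$.

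\begin{corollary}[Error of the randomized QSVD on a set]\label{c:3}
For every nonempty bounded $T\subset\mathbb Q^n$, with $T_1=\mathbf V_1^*T$,
\begin{align*}
\E\sup_{x\in T}|(\mathbf A-\mathbf{QQ}^*\mathbf A)x|\le{}&\sup_{x\in T}|(\mathbf A-\mathbf A_k)x|+\frac{w(T_1)}{\sqrt{4p+2}}\,\sigma_{k+1}\\
&+r(T_1)\big(2\|\Sigma_2\|_F+6\sigma_{k+1}\big)\,\E\|\Om_1^\dag\|_2 .
\end{align*}
\end{corollary}

\begin{proof}
As in \cite{hmt}, the vector $\mathbf A\Om\Om_1^\dag\mathbf V_1^*x=\mathbf A_kx+\mathbf U_2\Sigma_2\Om_2\Om_1^\dag\mathbf V_1^*x$ lies in the range of $\mathbf Q$. Hence
\[
|(\mathbf A-\mathbf{QQ}^*\mathbf A)x|\le|(\mathbf A-\mathbf A_k)x|+|\Sigma_2\Om_2\Om_1^\dag\mathbf V_1^*x| .
\]
Condition on $\Om_1$. Apply Corollary \ref{c:1} to $\Om_2$, with the sets $S=\{\Sigma_2^Tu:|u|\le1\}$ and $\Om_1^\dag T_1$. We have $r(S)=\sigma_{k+1}$, $w(S)\le2\|\Sigma_2\|_F$ and $r(\Om_1^\dag T_1)\le\|\Om_1^\dag\|_2\,r(T_1)$.

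It remains to average $w(\Om_1^\dag T_1)$. Let $h'$ be standard Gaussian in $\R^{4k}$, and let $\chi^2\sim\chi^2_{4p+4}$ be independent of it. The vectors $(\Om_1^\dag)^*h$ and $h'/\chi$ have the same one-dimensional marginals, and hence the same law. Therefore
\[
\E\,w(\Om_1^\dag T_1)=w(T_1)\,\E\chi^{-1}\le\frac{w(T_1)}{\sqrt{4p+2}} .\qedhere
\]
\end{proof}

When $T$ is the unit ball, $w(T_1)\le2\sqrt k$. Both factors $3$ in the spectral error bound of \cite{llj} then become $2$, at the cost of the term $6\sigma_{k+1}\E\|\Om_1^\dag\|_2$. When $T$ is the standard basis, $w(T_1)\le r(T_1)\sqrt{2\log n}$, and the corollary bounds the largest error in any single column. In color face recognition, this is the error of the worst represented training image.

\section{Conclusion}

The dependent blocks of a quaternion or complex Gaussian matrix invalidate the exact comparison inequality. We have shown that the loss is at most an absolute additive constant, both for arbitrary maxima and for the smallest value of $|\G v|$ on any subset of the sphere. For general min--max problems it is at most of order $(m+n)^{1/3}$. Sharp width bounds, conic phase transitions and convex min--max calculations therefore carry over from the real case. Two questions are not settled here: whether the errors in Theorems \ref{t:2}(ii) and \ref{t:4} can be made dimension-free, and whether the additive term can be dropped for the product sets of Corollary \ref{c:1}.

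\end{document}
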